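# Invariance of Reproducing Kernel Hilbert Spaces under Transfer Operators at a Fixed Lag Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel transfer operators represent the Perron–Frobenius and Koopman operators exactly when the reproducing kernel Hilbert space is invariant under them. We determine when this happens for the Gaussian kernel and overdamped Langevin dynamics, in any dimension and for any smooth confining potential. The space is invariant under both operators at some lag time if and only if the process is an Ornstein–Uhlenbeck process and the bandwidth is below an explicit threshold. Nonlinear drifts are likewise excluded for kernels whose spectral density decays like $\exp(-|\xi|^p)$ with $1<p\le 2$, but not for $p=1$. The Koopman operator alone behaves differently: it leaves the Gaussian space invariant for explicit double-well potentials with arbitrarily high barriers. The main step is a theorem of independent interest: if the invariant density and all Koopman eigenfunctions are entire, then so is the potential.

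## 1 Introduction

Metastable sets and relaxation time scales of a stochastic system are encoded in the eigenfunctions of its transfer operators. Klus, Schuster, and Muandet (2020) expressed these operators through covariance operators on a reproducing kernel Hilbert space (RKHS) $\mathbb H$ and linked them to conditional mean embeddings (Song et al., 2009). Their derivation assumes that densities and observables in $\mathbb H$ remain in $\mathbb H$ after one lag time $\tau$. They suggested that simple drift-diffusion processes might have this property, and left open which systems do.

For deterministic systems and the Gaussian kernel, invariance is now known to force affine dynamics (Gonzalez et al., 2021; Ikeda et al., 2022; Colbrook et al., 2026). Those arguments concern composition operators and do not apply in the presence of noise, which smooths. For stochastic systems, Philipp et al. (2024a,b) proved Koopman invariance of Gaussian spaces for linear equations. Colbrook et al. (2026) give an abstract criterion in terms of an ordering of kernels, and positive results for Sobolev spaces on bounded domains. To our knowledge, no classification at a fixed lag time has been given for nonlinear diffusions.

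We provide one for overdamped Langevin dynamics, the standard model of conformation dynamics. The difficulty is that a single lag time gives no direct access to the generator. Although all elements of the Gaussian RKHS are entire functions, a drift with complex poles can leave the space invariant. Our contributions are:

1. We show that invariance under both transfer operators forces a quadratic potential, for a large class of kernels. For the Gaussian kernel we obtain a necessary and sufficient condition (Theorem 3.1 and Corollary 3.2).
2. We prove that an entire invariant density has no complex zeros if all Koopman eigenfunctions are entire (Theorem 3.3).
3. We exhibit nonlinear, arbitrarily metastable systems whose Koopman operator leaves the Gaussian RKHS invariant (Theorem 3.4).
4. We show that the decay exponent in Theorem 3.1 is optimal (Proposition 4.2).

Section 2 introduces the setting. Section 3 states the results and proves the rigidity theorems, Section 4 contains the examples, and Section 5 lists what remains open.

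## 2 Notation and Preliminaries

Points of $\mathbb C^d$ are written $z=x+iy$. The product $z\cdot w=\sum z_lw_l$ is bilinear, $|z|$ is the Hermitian norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. A function on $\mathbb R^d$ is called *entire* if it extends holomorphically to $\mathbb C^d$. Positive constants $c,C$ may change from line to line.

### 2.1 Reproducing Kernel Hilbert Spaces

**Definition 2.1 (Kernels of class $p$).** Let $1\le p\le2$. A kernel $k(x,x')=\int e^{i\xi\cdot(x-x')}\hat k(\xi)\,d\xi$ with even spectral density $\hat k$ is of *class $p$* if
$$c\,e^{-C|\xi|^2}\le \hat k(\xi)\le C e^{-c|\xi|^p}.$$

Up to a constant factor, the norm of its RKHS is given by $\|f\|_{\mathbb H}^2=\int|\hat f|^2/\hat k$. The upper bound shows that $\mathbb H$ embeds continuously into $L^2(\mathbb R^d)$ and $C_0(\mathbb R^d)$. If $p>1$, every $f\in\mathbb H$ is entire, and
$$|f(z)|\le C\|f\|_{\mathbb H}\exp(C|y|^{p'}),\qquad p'=p/(p-1). \tag{1}$$
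The lower bound shows that $\mathbb H$ is dense in $C_0(\mathbb R^d)$. It also shows that a sufficiently wide Gaussian density belongs to $\mathbb H$, and that convolution with it maps $L^2(\mathbb R^d)$ boundedly into $\mathbb H$.

The Gaussian kernel $\exp(-|x-x'|^2/2\sigma^2)$ is of class 2, as are anisotropic Gaussian kernels and their finite sums. Up to constant factors, its squared norm equals each of
$$\int|\hat f(\xi)|^2e^{\sigma^2|\xi|^2/2}\,d\xi\qquad\text{and}\qquad\iint|f(x+iy)|^2e^{-2|y|^2/\sigma^2}\,dx\,dy. \tag{2}$$

We need the following standard estimate.

**Lemma 2.2.** *There is $\theta=\theta(d)\in(0,1)$ with the following property. Let $U_R\subset U_{2R}$ be polydiscs of radii $R$ and $2R$ with the same real center. Then every $F$ that is bounded and holomorphic on $U_{2R}$ satisfies*
$$\sup_{U_R}|F|\le C_R\,\|F\|_{L^2(U_R\cap\mathbb R^d)}^{\theta}\Big(\sup_{U_{2R}}|F|\Big)^{1-\theta}.$$

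*Proof.* On the real cube we have $\|F\|_\infty\le C\|F\|_2^{2/(d+2)}\|F\|_{C^1}^{d/(d+2)}$, and Cauchy's estimate bounds the $C^1$ norm by $C\sup_{U_{2R}}|F|$. Now apply the two-constants theorem for the disc of radius $2R$ slit along $[-R,R]$, in one variable after another. ∎

### 2.2 Transfer Operators

After absorbing the temperature into the potential and the time unit, the overdamped Langevin equation on $\mathbb R^d$ reads
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t .$$
Its generator is $\mathcal L=\Delta-\nabla V\cdot\nabla$ and its invariant density is $\pi\propto e^{-V}$. Throughout, $V$ is $C^\infty$ and *confining*, meaning that
$$x\cdot\nabla V(x)/|x|\to\infty\qquad\text{as }|x|\to\infty .$$
The Koopman operator is $\mathcal K_\tau f(x)=\mathbb E_xf(X_\tau)$. The Perron–Frobenius operator $\mathcal P_\tau$ maps the density of $X_0$ to that of $X_\tau$.

**Definition 2.3 (Invariance).** The space $\mathbb H$ is *invariant under $\mathcal K_\tau$* if $\mathcal K_\tau f\in\mathbb H$ for every $f\in\mathbb H$. It is *invariant under $\mathcal P_\tau$* if $\mathcal P_\tau f\in\mathbb H$ for every probability density $f\in\mathbb H$.

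No norm bounds are assumed.

The function $\Lambda=e^{\langle x\rangle}$ satisfies $\mathcal L\Lambda/\Lambda\to-\infty$. We use two standard consequences.

First, the process does not explode and $\mathcal L$ is essentially self-adjoint in $L^2(\pi)$ (Bakry et al., 2014). The inequality $\int(-\mathcal L\Lambda/\Lambda)f^2\pi\le\int|\nabla f|^2\pi$ and Rellich's theorem show that its resolvent is compact. Hence $L^2(\pi)$ has a real orthonormal basis of eigenfunctions,
$$\mathcal L\varphi_j=-\kappa_j^2\varphi_j,\qquad 0=\kappa_0<\kappa_1\le\kappa_2\le\dots\to\infty .$$

Second, the transition density is positive and continuous, so the Lyapunov criterion of Meyn and Tweedie (1993, Theorem 6.1) applies. For every probability density $f$ it gives
$$\|\mathcal P_tf-\pi\|_{L^1}\le Ce^{-ct}\int\Lambda f\,dx. \tag{3}$$

**Example 2.4 (Ornstein–Uhlenbeck process).** Let $V=\frac12x\cdot Ax$ with $A\succ0$, and put $\Sigma=A^{-1}(I-e^{-2\tau A})$. Then
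$$\widehat{\mathcal P_\tau f}(\xi)=e^{-\xi\cdot\Sigma\xi/2}\hat f(e^{-\tau A}\xi),\qquad \widehat{\mathcal K_\tau f}(e^{-\tau A}\xi)=e^{\tau\operatorname{tr}A}e^{-\xi\cdot\Sigma\xi/2}\hat f(\xi). \tag{4}$$
By (2), the Gaussian RKHS is always invariant under $\mathcal K_\tau$ (compare Philipp et al., 2024a,b). It is invariant under $\mathcal P_\tau$ if $\frac{\sigma^2}2(I-e^{-2\tau A})\preceq\Sigma$, that is, if $A\preceq2\sigma^{-2}I$.

This condition is also necessary. A Gaussian density lies in $\mathbb H$ exactly when its covariance is $\succ\frac{\sigma^2}2I$. Suppose that $A$ has an eigenvalue $\alpha>2/\sigma^2$, and start from covariance $sI$ with $s$ slightly above $\sigma^2/2$. The variance in the corresponding direction becomes $e^{-2\alpha\tau}s+(1-e^{-2\alpha\tau})/\alpha<\sigma^2/2$. ▲

## 3 Invariant Spaces and Their Rigidity

### 3.1 Main Results

**Theorem 3.1.** *Let $k$ be a kernel of class $p>1$.*

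*(a) If $\mathbb H$ is invariant under $\mathcal P_\tau$ for some $\tau>0$, then $\pi$ is entire and $|\pi(z)|\le C\exp(C|y|^{p'})$.*

*(b) If $\mathbb H$ is invariant under $\mathcal K_\tau$ for some $\tau>0$ and $\pi$ is entire of finite order, then $V$ is quadratic.*

*In particular, invariance under both operators forces an Ornstein–Uhlenbeck process.*

Together with Example 2.4 and the translation invariance of $\mathbb H$, this gives the classification.

**Corollary 3.2.** *For the Gaussian kernel with bandwidth $\sigma$, the following are equivalent:*

*(i) $\mathbb H$ is invariant under $\mathcal P_\tau$ and $\mathcal K_{\tau'}$ for some $\tau,\tau'>0$.*

*(ii) $\mathbb H$ is invariant under $\mathcal P_\tau$ and $\mathcal K_\tau$ for all $\tau>0$.*

*(iii) $V$ is a quadratic polynomial with $0\prec\nabla^2V\preceq2\sigma^{-2}I$.*

Each part of Theorem 3.1 is also useful separately. Part (b) rules out Koopman invariance whenever $\pi$ is a finite mixture of at least two distinct Gaussians, even if $\pi\in\mathbb H$. For the Gaussian kernel, part (a) and the Borel–Carathéodory theorem rule out Perron–Frobenius invariance for every non-quadratic entire potential.

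The core of the proof does not involve the kernel.

**Theorem 3.3.** *If $\pi$ and all eigenfunctions $\varphi_j$ are entire, then $\pi$ has no zeros in $\mathbb C^d$. Hence $V$ is entire.*

The hypothesis on $\pi$ in Theorem 3.1(b) cannot be dropped.

**Theorem 3.4.** *Let $d=1$ and $\alpha,\nu>0$, and define*
$$q(x)=\int_{\mathbb R}|s|^{\nu-1}e^{-(\sqrt\alpha x-s)^2/2}\,ds,\qquad V(x)=\tfrac12\alpha x^2+2\log q(x).$$
*Then $V$ is confining, and it is not quadratic unless $\nu=1$. Moreover:*

*(a) The Gaussian RKHS is invariant under $\mathcal K_\tau$ if $\alpha\sigma^2<2(1-e^{-2\alpha\tau})$. If $\nu$ is an odd integer, $\alpha\sigma^2<2(e^{2\alpha\tau}-1)$ suffices.*

*(b) The eigenvalues of $\mathcal K_\tau$ on $L^2(\pi)$ are $1$ and $e^{-\alpha(\nu+j)\tau}$, $j=0,1,2,\dots$*

*(c) For $\nu<\frac12$, $V$ is a double-well potential. Its barrier height tends to infinity as $\nu\to0$.*

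Table 1 summarizes the results.

**Table 1.** Invariance at a fixed lag time.

| Kernel | Operators | Admissible potentials |
|---|---|---|
| Gaussian | both | exactly the quadratics with $0\prec\nabla^2V\preceq2\sigma^{-2}I$ |
| Class $p>1$ | both | only quadratics |
| Gaussian, $\sigma^2<4\tau$ | Koopman | include double wells with arbitrarily high barriers |
| Rational quadratic ($p=1$) | both | include a locally uniformly dense set |

### 3.2 Perron–Frobenius Operators

*Proof of Theorem 3.1(a).* Give $\mathbb H\cap L^1$ the norm $\|\cdot\|_{\mathbb H}+\|\cdot\|_{L^1}$, and let $\mathcal C$ be its closed cone of nonnegative elements. The space $\mathcal C-\mathcal C$ is complete for the norm
$$\inf\{\|f_1\|+\|f_2\|:f=f_1-f_2,\ f_1,f_2\in\mathcal C\}.$$
By assumption, $\mathcal P_\tau\mathcal C\subset\mathcal C$. The map $\mathcal P_\tau\colon\mathcal C-\mathcal C\to\mathbb H\cap L^1$ has a closed graph, because $\mathcal P_\tau$ is an $L^1$ contraction. Hence $\|\mathcal P_\tau f\|\le M\|f\|$ on $\mathcal C$ for some $M\ge1$.

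Let $f\in\mathbb H$ be a Gaussian density and put $h_n=\mathcal P_\tau^{n+1}f-\mathcal P_\tau^nf$. By (3), $\pi=f+\sum_{n\ge0} h_n$ in $L^1$. There are $c_1,c_2>0$ such that
$$\|\hat h_n\|_\infty\le Ce^{-c_1n},\qquad\int|\hat h_n|^2e^{c_2|\xi|^p}d\xi\le CM^{2n}.$$
Let $0<a\le c_2/4$. Use the first bound where $|\xi|^p\le Rn$, and the second with the Cauchy–Schwarz inequality elsewhere. This gives
$$\int|\hat h_n|e^{a|\xi|^p}d\xi\le C(Rn)^{d/p}e^{(aR-c_1)n}+CM^ne^{-c_2Rn/8}.$$
Choosing first $R$ large and then $a$ small makes the right-hand side summable. Thus $\int|\hat\pi|e^{a|\xi|^p}d\xi<\infty$. The claim follows from Fourier inversion and $|\xi||y|\le a|\xi|^p+C|y|^{p'}$. ∎

### 3.3 Koopman Operators

Suppose that $\mathbb H$ is invariant under $\mathcal K=\mathcal K_\tau$. Convergence in $\mathbb H$ implies uniform convergence, so $\mathcal K$ has a closed graph and is bounded on $\mathbb H$, say by $M$. Its eigenfunctions need not lie in $\mathbb H$, as the constant function shows, but they inherit analyticity from it.

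**Proposition 3.5.** *If $k$ is of class $p>1$ and $\mathbb H$ is invariant under $\mathcal K_\tau$, then every $\varphi_j$ is entire.*

*Proof.* Let $\mu_0>\mu_1>\dots\to0$ be the distinct eigenvalues of $\mathcal K$ on $L^2(\pi)$, with spectral projections $\Pi_l$. Fix $l$, and choose $N>l$ with $\mu_{N+1}^\theta M^{1-\theta}<\mu_l$. Let $P$ be a polynomial that equals $1$ at $\mu_l$ and vanishes at the other points among $\mu_0,\dots,\mu_N$. For $f\in\mathbb H$, the functions $f_n=\mu_l^{-n}\mathcal K^nP(\mathcal K)f$ satisfy
$$\|f_n-\Pi_lf\|_{L^2(\pi)}\le C(\mu_{N+1}/\mu_l)^n,\qquad\|f_n\|_{\mathbb H}\le C(M/\mu_l)^n.$$
By (1) and Lemma 2.2, the series $\sum(f_{n+1}-f_n)$ converges uniformly on every polydisc centered at $0$. Hence $\Pi_lf$ is entire. Since $\mathbb H$ is dense in $L^2(\pi)$, the space $\Pi_l\mathbb H$ is the whole finite-dimensional eigenspace. ∎

**Proposition 3.6.** *If $V$ is a polynomial of degree $m\ge3$ and $k$ is of class $p\ge1$, then $\mathbb H$ is not invariant under any $\mathcal K_\tau$ with $\tau>0$.*

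*Proof.* We show that the dynamics compress a large ball into a much smaller volume. Let $\rho\ge1$ and $|x|\le\rho$. Since $x\cdot\nabla V$ is bounded below, Itô's formula gives $\mathbb E_x|X_t|^n\le C_n\rho^n$ for $t\le\tau$ and all $n$. Applied to $|X_t|^2$, it also gives
$$\int_0^\tau\mathbb E_x[X_t\cdot\nabla V(X_t)]\,dt\le C\rho^2.$$
Because $x\cdot\nabla V=mV+O(\langle x\rangle^{m-1})$, it follows that $\int_0^\tau\mathbb E_xV(X_t)\,dt\le C\rho^{m-1}$.

The inequality $\mathcal LV\le\Delta V$ yields $\mathbb E_xV(X_\tau)\le\mathbb E_xV(X_t)+C\rho^{m-2}$. Average over $t$ and use that $V$ is bounded below. For the leading homogeneous part $V_m$ of $V$, we obtain $\mathbb E_x|V_m(X_\tau)|\le C\rho^{m-1}$. With probability at least $\frac12$, therefore, $X_\tau$ lies in
$$S_\rho=\{u:|u|\le C_1\rho,\ |V_m(u)|\le C_1\rho^{m-1}\}.$$

The unit neighborhood $S_\rho'$ of this set is contained in $\rho\,\{u:|u|\le C_2,\ |V_m(u)|\le C_2/\rho\}$, so its volume is $o(\rho^d)$. Let $f_\rho$ be the convolution of $\mathbb 1_{S'_\rho}$ with a fixed wide Gaussian. Then $\|f_\rho\|^2_{\mathbb H}=o(\rho^d)$, while $f_\rho\ge c\,\mathbb 1_{S_\rho}$. Consequently
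$$\|\mathcal K_\tau f_\rho\|_{L^2(\mathbb R^d)}^2\ge c\rho^d,$$
and $\mathcal K_\tau$ cannot be bounded on $\mathbb H$. ∎

*Proof of Theorem 3.1(b), assuming Theorem 3.3.* By Proposition 3.5 and Theorem 3.3, $V$ is entire. Since $\pi$ has finite order, $-\operatorname{Re}V$ is bounded above by a polynomial in $|z|$. The Borel–Carathéodory theorem shows that $V$ is a polynomial. By Proposition 3.6 and confinement, its degree is two. ∎

### 3.4 Complex Zeros of the Invariant Density

We now prove Theorem 3.3. An eigenfunction grows at most like $e^{\kappa_j|y|}$ in the complex domain, and completeness requires this rate to be attained in every direction. We show that an eigenfunction which is regular at a nearest zero of $\pi$ must be exponentially smaller there.

Suppose that $Z=\{z:\pi(z)=0\}$ is nonempty. It is disjoint from $\mathbb R^d$. By analytic continuation,
$$\operatorname{div}(\pi\nabla\varphi_j)+\kappa_j^2\pi\varphi_j=0\quad\text{on }\mathbb C^d, \tag{5}$$
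where all derivatives are holomorphic. Fix $\beta=10^{-3}$. No constant below depends on $j$.

**Step 1: A nearest zero that is a regular point of $Z$.** For $u=(u_1,u_2)\in\mathbb R^{2d}$ with $|u|<\beta/2$, put
$$\Psi(z)=|y|+\beta\langle x\rangle+u_1\cdot x+u_2\cdot y .$$
This function tends to infinity with $|z|$, so it attains its minimum over $Z$ at some $z_0=x_0+iy_0$, and $y_0\ne0$. Its differential there is $w\mapsto\operatorname{Re}(\zeta\cdot w)$, where
$$\zeta=\zeta_0(z_0)+u_1-iu_2,\qquad\zeta_0(z)=\beta x/\langle x\rangle-iy/|y|.$$

We claim that, for almost every $u$, the set $Z$ is a complex manifold near $z_0$. Let $\pi_n$ be the lowest nonzero homogeneous term of $\pi(z_0+w)$, of degree $n\geq1$. The functions $t^{-n}\pi(z_0+tw)$ converge to $\pi_n$ as $t\downarrow0$. On each compact subset of the half-space $\operatorname{Re}(\zeta\cdot w)<0$ they are eventually zero-free, by minimality of $z_0$. By Hurwitz's theorem, $\pi_n$ has no zeros in this half-space.

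By homogeneity, $\pi_n$ then vanishes only where $\zeta\cdot w=0$, so it is a multiple of $(\zeta\cdot w)^n$. If $\zeta_l\neq0$, it follows that $\zeta$ is a multiple of $\nabla\partial_l^{n-1}\pi(z_0)$. Therefore
$$u_1-iu_2=b\,\nabla\partial_l^{n-1}\pi(z_0)-\zeta_0(z_0)\qquad\text{for some }b\in\mathbb C.$$
The singular set of $Z$ is a countable union of complex manifolds of dimension at most $d-2$ (Chirka, 1989). As $(z_0,b)$ ranges over the product of one of them with $\mathbb C$, the right-hand side describes a smooth image of a manifold of real dimension at most $2d-2$. This is a null set in $\mathbb C^d$. There are countably many pairs $(l,n)$, so the claim follows.

Fix such a $u$ and let $D=\{\Psi<\Psi(z_0)\}$. This set is bounded, open, and disjoint from $Z$. The function $\Psi$ increases at rate at least $1-\beta$ along rays in $y$ and is $2\beta$-Lipschitz in $x$. For $T\ge0$ and every real unit vector $\mathbf n$, we thus have
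$$x+iT\mathbf n\in D\ \Longrightarrow\ \tilde x+it\mathbf n\in D\quad\text{whenever }0\le t\le T,\ |\tilde x-x|\le T-t. \tag{6}$$
After a real rotation, $y_0=re_d$ with $r>0$, and $|\zeta+ie_d|\le2\beta$.

**Step 2: The growth exponent.** Let $B\subset\mathbb R^d$ be an open ball containing $\overline D\cap\mathbb R^d$, and let $N_j=\|\varphi_j\|_{L^2(B)}>0$. Define $g(z)\in[-\infty,\infty]$ as the infimum of all $\gamma\in\mathbb R$ such that
$$\sup_U|\varphi_j|=O(N_je^{\gamma\kappa_j})\quad(j\to\infty)$$
for some neighborhood $U$ of $z$.

If $g\le h$ on a compact set and $h$ is continuous, a covering argument gives $|\varphi_j|\le C_\eta N_je^{\kappa_j(h+\eta)}$ for every $\eta>0$ and all $j$. This holds on the set and on its sufficiently small translates. We need three properties of $g$, in which $x'$ denotes a point of $\mathbb R^{d-1}$.

- **(G1)** $g(z)\le|y|$ for $z\in D$.
- **(G2)** Let $a\in\mathbb C^d$, $T\geq0$, and $\omega\in\mathbb C$ with $|\omega|=1$. If the cone $\{a+\omega(ix',t):0\le t\le T,\ |x'|\le T-t\}$ misses $Z$, then
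$$g(a+\omega Te_d)\le T+\sup_{|x'|\le T}g\big(a+\omega(ix',0)\big).$$
- **(G3)** Let $Q\subset\mathbb C$ be a closed rectangle, and let $h$ be continuous on $Q$ and harmonic inside. If $g(a+ve_d)\le h(v)$ for $v\in\partial Q$, then the same holds for $v\in Q$.

Property (G3) is the maximum principle for $\log|\varphi_j(\tilde a+ve_d)|-\kappa_jh(v)$, applied to all $\tilde a$ near $a$.

For the other two, write $\varphi=\varphi_j$, $\kappa=\kappa_j$, and $E=|\nabla\varphi|^2+\kappa^2|\varphi|^2$. By (5), the function $F(x',t)=\varphi(a+\omega(ix',t))$ solves the wave equation
$$F_{tt}-\Delta_{x'}F=-\omega^2\big(\pi^{-1}\nabla\pi\cdot\nabla\varphi+\kappa^2F\big).$$
Along this slice, $E=|F_t|^2+|\nabla_{x'}F|^2+\kappa^2|F|^2$. Since $4\kappa^2|F||F_t|\le2\kappa E$, we obtain
$$\partial_tE\le\operatorname{div}_{x'}J+2\big(\kappa+|\nabla\pi/\pi|\big)E,\qquad J=2\operatorname{Re}(\overline{F_t}\,\nabla_{x'}F),\quad|J|\le E.$$
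Integrate over the shrinking balls $|x'|\le T+\eta-t$, with $\eta>0$ so small that they still miss $Z$. Gronwall's lemma gives
$$\int_{|x'|\le\eta}E\big(a+\omega(ix',T)\big)dx'\le Ce^{2\kappa T}\int_{|x'|\le T+\eta}E\big(a+\omega(ix',0)\big)dx'. \tag{7}$$

Now integrate (7) over base points in the complex ball of radius $2\eta$ about $a$. The left-hand side then dominates a constant times the integral of $E$ over the ball of radius $\eta$ about $a+\omega Te_d$. The mean value inequality turns this into a pointwise bound near that point. Estimating $E$ on the base by Cauchy's inequality and letting $\eta\to0$ proves (G2).

For (G1), use (7) with $\omega=i$, real base point $\tilde x$, axis $\tilde y/|\tilde y|$ in place of $e_d$, and $T=|\tilde y|$. Integrate over $\tilde x+i\tilde y$ in the ball of radius $2\eta$ about $z\in D$. By (6), for small $\eta$ these cones lie in a compact subset of $D$. Their bases are real, so interior elliptic regularity gives $E\le C(1+\kappa)^CN_j^2$ on them. Hence $g(z)\le|y|+2\eta$, which proves (G1).

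**Step 3: A bound across $Z$.** Write $z=z_0+w$ with $w=(w',w_d)$. The tangent hyperplane of $Z$ at $z_0$ is $\{\zeta\cdot w=0\}$. For small $\delta>0$, we therefore have the following on $\{|w'|\le2\delta,\ |w_d|\le2\delta\}$:
$$\pi=(w_d-\Gamma(w'))^me^{H},\qquad\Gamma(0)=0,\quad|\nabla\Gamma|\le3\beta,$$
$$\Psi(z_0+w)-\Psi(z_0)\le\operatorname{Im}w_d+3\beta|w|,\qquad|\operatorname{Im}(z_0+w)|\le r+\operatorname{Im}w_d+\beta\delta.$$
Here $m\ge1$ is an integer, and $\Gamma$ and $H$ are holomorphic.

Fix such a $\delta<r$ and put $s=20\beta\delta=\delta/50$. In this neighborhood, $Z$ is contained in $\{|w_d|<s/2\}$. Points with $\operatorname{Im}w_d\le-s/2$ lie in $D$, and they satisfy $g\le r$ by (G1).

Consider the square $|\operatorname{Re}w_d|\le s$, $|\operatorname{Im}w_d|\le s$. On its bottom side, $g\le r$ for $|w'|\le2\delta$. By (G2) with $\omega=i$, we get $g\le r+2s$ on its vertical sides for $|w'|\le2\delta-2s$. Starting from the two upper corners with $\omega=\pm1$, we get $g\le r+3s$ on the top side for $|w'|\le2\delta-3s$. Property (G3) extends this bound to the whole square. Therefore
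$$g(z_0+w)\le r+3s\quad\text{if }|w'|\le\delta,\ |w_d|\le2\delta,\ |\operatorname{Re}w_d|\le s,\ \operatorname{Im}w_d\le s. \tag{8}$$

**Step 4: An exponential gain near $Z$.** Introduce holomorphic coordinates $t=(t',t_d)$ by
$$w'=it',\qquad w_d=\Gamma(it')-it_d,$$
and now let $F(t)=\varphi_j(z_0+w(t))$. The Jacobian determinant is constant, so (5) becomes
$$-\operatorname{div}(t_d^m\,G\nabla F)-t_d^m\,G\nabla H\cdot\nabla F+\kappa^2t_d^mF=0,\qquad G=\begin{pmatrix}I&\nabla\Gamma\\ \nabla\Gamma^\top&1+\nabla\Gamma\cdot\nabla\Gamma\end{pmatrix}. \tag{9}$$
Here $\nabla\Gamma$ is the gradient in $w'$, all other derivatives are taken in $t$, and $\|G-I\|\le4\beta$.

Restrict (9) to the real half-ball $\Omega=\{t\in\mathbb R^d:|t|<\delta,\ t_d>0\}$. Its closure is mapped into the set in (8). Let
$$\chi(t)=e^{\kappa(\delta-|t|)/4}-1,\qquad d\mu=t_d^m\,dt.$$
Multiply (9) by $\chi^2\overline F$ and integrate by parts. There is no boundary term on the spherical part, where $\chi=0$. There is none on the flat part either, because $F$ is smooth up to it and $m\ge1$. Taking real parts, we find
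$$\int_\Omega\chi^2\big(\tfrac9{10}|\nabla F|^2+\kappa^2|F|^2\big)d\mu\le\int_\Omega\big(\tfrac{11}5\chi|\nabla\chi|+C\chi^2\big)|F||\nabla F|\,d\mu .$$
Young's inequality gives
$$(\kappa^2-C)\int_\Omega\chi^2|F|^2d\mu\le2\int_\Omega|\nabla\chi|^2|F|^2d\mu\le\frac{\kappa^2}4\int_\Omega(\chi^2+1)|F|^2d\mu .$$
For large $j$, it follows that $\int_\Omega\chi^2|F|^2d\mu\le\int_\Omega|F|^2d\mu$.

For large $j$ we also have $\chi\ge\frac12e^{\kappa\delta/8}$ on $|t|\le\delta/2$, and $\delta/8>6s$. Let $t_*=(0,\dots,0,s)$. Using (8), we conclude that
$$\|F\|_{L^2}\le CN_je^{\kappa(r-2s)}\quad\text{on a fixed real neighborhood of }t_* .$$

The point $t_*$ corresponds to $z_1=x_0+ir_1e_d\in D$, where $r_1=r-s$. By (G1), $g\le r_1+CR$ on the image of a small polydisc of radius $2R$ about $t_*$. Lemma 2.2 now gives
$$g\le\theta(r_1-s)+(1-\theta)(r_1+CR)$$
near $z_1$. Choosing $R$ small, we obtain $c_0>0$ such that
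$$g\le r_1-c_0\quad\text{on a neighborhood of }z_1. \tag{10}$$

**Step 5: Transporting the gain to real points.** For $\ell>0$, let $Q$ be the rectangle with $0\le\operatorname{Im}v\le r_1$ whose vertical sides pass through the two zeros of $\cos(\ell\operatorname{Re}v)$ nearest to $0$. Take $\ell$ large, and let $x$ range over a small real ball $B_0$ centered at $x_0$. Then $x+Qe_d\subset D$ by (6), and the top side lies in the neighborhood in (10). By (G1) and (10), property (G3) applies with
$$h(v)=\operatorname{Im}v-c_0\cos(\ell\operatorname{Re}v)\frac{\sinh(\ell\operatorname{Im}v)}{\sinh(\ell r_1)} .$$
Since $\sinh(\ell t)\ge\ell t$, there is $\gamma\in(0,1)$ such that
$$g(x+ite_d)\le(1-\gamma)t\qquad\text{for }x\in B_0,\ 0\le t\le r_1. \tag{11}$$

**Step 6: Contradiction with completeness.** Choose $\chi_0\in C_c^\infty(B_0)$ equal to $1$ on a smaller ball about $x_0$. Choose a smooth $\chi_1$, compactly supported in that smaller ball, with $\chi_1(x_0)>0$ and $0\le\chi_1\le\min(r_1,\gamma/4)$. For a large parameter $\kappa$, define
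$$\psi(x)=\chi_0(x)e^{i\kappa x_d-\kappa|x-x_0|^2},\qquad a_j=\int\psi\varphi_j\pi\,dx .$$
Laplace's method gives $\|\psi\|_{L^2(\pi)}^2\asymp\kappa^{-d/2}$, and
$$\sum_j\kappa_j^2|a_j|^2=\int|\nabla\psi|^2\pi\,dx=(1+o(1))\,\kappa^2\|\psi\|^2_{L^2(\pi)}. \tag{12}$$

Suppose that $\kappa_j\le(1+\gamma/2)\kappa$. In the integral for $a_j$, use Cauchy's theorem in the last variable to move the contour to $x+i\chi_1(x)e_d$. We have $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$. By (11), for every $\eta>0$ the integrand is therefore bounded by
$$C_\eta N_j\exp\Big(-\kappa\big[\tfrac\gamma2\chi_1-\chi_1^2+|x-x_0|^2-\eta\big]\Big).$$
The function $\frac\gamma4\chi_1+|x-x_0|^2$ has a positive minimum. Hence $|a_j|\le CN_je^{-c\kappa}$.

For $f$ in the span of the eigenfunctions with $\kappa_j\le2\kappa$, interior elliptic regularity gives $\sup_B|f|\le C\kappa^{2d}\|f\|_{L^2(\pi)}$. Thus $\sum_{\kappa_j\le2\kappa}\varphi_j(x)^2\le C\kappa^{4d}$ on $B$, and so $\sum_{\kappa_j\le2\kappa}N_j^2\le C\kappa^{4d}$. It follows that
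$$\sum_{\kappa_j\le(1+\gamma/2)\kappa}|a_j|^2=o\big(\|\psi\|^2_{L^2(\pi)}\big).$$
By Parseval's identity, the left-hand side of (12) is then at least $(1-o(1))(1+\gamma/2)^2\kappa^2\|\psi\|^2_{L^2(\pi)}$. This contradiction proves Theorem 3.3 and completes the proof of Theorem 3.1. ∎

### 3.5 Relationships with Other Work

The rate $e^{\kappa|y|}$ for analytically continued eigenfunctions goes back to Boutet de Monvel (1978), in a neighborhood of the real manifold where the coefficients are regular. Theorem 3.3 follows this growth up to a singularity of the drift. Step 2 uses the classical device of continuing elliptic equations along hyperbolic slices (Garabedian, 1964), and Step 4 is a weighted estimate in the manner of Agmon (1982). The comparison of two norms in Proposition 3.5 is related to Lax (1954).

The sign of the singularity is essential. In Theorem 3.4 with $\nu\neq1$, the density $\pi$ has poles instead of zeros, so the boundary term in Step 4 does not vanish. These potentials arise from Darboux transformations and have trivial monodromy, a property studied by Duistermaat and Grünbaum (1986). The processes themselves are known: the double wells are the solvable models of Hongler and Zheng (1982), and rational extensions of the Ornstein–Uhlenbeck process are treated by Kuznetsov and Yuan (2026). The new statement in Theorem 3.4 is part (a).

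## 4 Examples

### 4.1 Metastable Systems and the Gaussian Kernel

*Proof of Theorem 3.4.* The function $\phi=e^{-(x-s)^2/2}$ satisfies $\partial_x^2\phi+\partial_x(x\phi)=-s\,\partial_s\phi$. Integrating by parts in $s$ and rescaling gives
$$q''+\alpha xq'+\alpha q=\alpha\nu q. \tag{13}$$
Up to scaling, $q$ is the convolution of a Gaussian with a positive homogeneous function. Hence $q\asymp\langle x\rangle^{\nu-1}$ and $q^{(n)}=O(\langle x\rangle^{\nu-1-n})$. In particular, $V'=\alpha x+O(\langle x\rangle^{-1})$, $V''$ is bounded, and $V$ is quadratic only for $\nu=1$.

Let $\mathcal L_0=\partial^2-\alpha x\partial$, and let $\mathcal M_t$ be its Koopman semigroup. Using (13), one checks that
$$(\partial^2-V'\partial-V'')(qh)=q\,(\mathcal L_0-\alpha\nu)h. \tag{14}$$

(a) Let $f\in\mathbb H$, so that $f,f'\in L^2\cap L^\infty$. The stochastic flow has derivative $J_t=\exp(-\int_0^tV''(X_u)\,du)$, which lies between $e^{-Ct}$ and $e^{Ct}$. Jensen's inequality and a change of variables show that $\mathcal K_\tau f\in L^2(\mathbb R)$. Moreover, $(\mathcal K_tf)'(x)=\mathbb E_x[f'(X_t)J_t]$. By (14) and the Feynman–Kac formula,
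$$(\mathcal K_tf)'=e^{-\alpha\nu t}\,q\,\mathcal M_t(f'/q). \tag{15}$$

Both functions on the right are Gaussian integrals. They are therefore entire, although $f'/q$ need not be. Taking absolute values under the integrals yields
$$|q(x+iy)|\le e^{\alpha y^2/2}q(x),\qquad|\mathcal M_\tau h(x+iy)|\le\exp\Big(\frac{\alpha y^2}{2(e^{2\alpha\tau}-1)}\Big)\mathcal M_\tau|h|(x).$$
Since $q(x)/q(u)\le C\langle e^{-\alpha\tau}x-u\rangle^{|\nu-1|}$, Young's inequality shows that $q\,\mathcal M_\tau(|f'|/q)\in L^2(\mathbb R)$. Thus
$$\int|(\mathcal K_\tau f)'(x+iy)|^2dx\le C\exp\Big(\frac{\alpha y^2}{1-e^{-2\alpha\tau}}\Big)\|f'\|_{L^2}^2 .$$
If $\alpha\sigma^2<2(1-e^{-2\alpha\tau})$, the second expression in (2) gives $(\mathcal K_\tau f)'\in\mathbb H$. Because $\mathcal K_\tau f\in L^2$, the first expression gives $\mathcal K_\tau f\in\mathbb H$.

For odd $\nu$, the function $q$ is a polynomial. The factor $e^{\alpha y^2/2}$ can then be replaced by $C\langle y\rangle^{\nu-1}$, which gives the second condition.

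(b) Suppose that $\mathcal L\varphi=-\lambda\varphi$ with $\lambda>0$ and $0\neq\varphi\in L^2(\pi)$. By (14), $h=\varphi'/q$ solves $\mathcal L_0h=-(\lambda-\alpha\nu)h$. Also,
$$\int h^2e^{-\alpha x^2/2}dx=C\int(\varphi')^2\pi\,dx<\infty.$$
Hence $h$ is a rescaled Hermite polynomial and $\lambda=\alpha(\nu+j)$. Conversely, for each such $h$, a suitable antiderivative of $qh$ is an eigenfunction of polynomial growth.

(c) By (13), the positive even function $U=e^{V/2}$ satisfies
$$U''=\big(\alpha^2x^2/4+\alpha(\nu-\tfrac12)\big)U.$$
For $\nu<\frac12$, it is strictly concave on an interval about $0$, strictly convex outside it, and tends to infinity. It therefore has exactly one local maximum and two local minima. As $\nu\to0$, we have $\nu q(x)\to2e^{-\alpha x^2/2}$, so $V(0)-V(x)\to\alpha x^2/2$ for every $x$. The barrier height thus tends to infinity. ∎

Taking $\nu=3$ and $\alpha$ large gives a nonlinear example for every bandwidth and every lag time:
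$$V(x)=\tfrac12\alpha x^2+2\log(1+\alpha x^2).$$
If $\sigma^2<4\tau$, taking $\alpha$ small gives double wells with arbitrarily high barriers. The Gaussian RKHS is a tensor product, so the potentials $\sum_lV(x_l)$ provide examples on $\mathbb R^d$ with $2^d$ wells.

**Remark 4.1.** For these systems, the kernel Koopman operator converges to the true one. Let $\mathcal C_{XX}$ and $\mathcal C_{XY}$ be the covariance operators of the stationary pair $(X_0,X_\tau)$. Invariance gives $\mathcal C_{XY}=\mathcal C_{XX}\mathcal K_\tau$, and $\mathcal C_{XX}$ is injective. Hence $(\mathcal C_{XX}+\varepsilon\mathcal I)^{-1}\mathcal C_{XY}\to\mathcal K_\tau$ strongly on $\mathbb H$ as $\varepsilon\to0$. The adjoint of the limit is the conditional mean embedding, which therefore exists as a bounded operator without regularization.

### 4.2 The Borderline Kernel

The rational quadratic kernel $(1+|x-x'|^2)^{-(d+1)/2}$ has spectral density proportional to $e^{-|\xi|}$. It is of class 1.

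**Proposition 4.2.** *Let $V=\frac12|x|^2+U$, where $U$ is a real trigonometric polynomial with arbitrary frequencies. The RKHS of this kernel is invariant under $\mathcal P_\tau$ and $\mathcal K_\tau$ for every $\tau>0$.*

*Proof.* Let $\mathcal S_t$ be either Ornstein–Uhlenbeck semigroup in (4), with $A=I$. For $0<t\le\tau$ we have
$$(1-e^{-t})|\xi|-(1-e^{-2t})|\xi|^2\le C-ct|\xi|^2.$$
Formula (4) therefore gives $\|\mathcal S_t\|\le C$ and $\|\partial_l\mathcal S_t\|\le Ct^{-1/2}$ on $\mathbb H$. Multiplication by a trigonometric polynomial is bounded on $\mathbb H$, because $e^{|\xi+\eta|}\le e^{|\eta|}e^{|\xi|}$.

Let $\mathcal B=-\nabla U\cdot\nabla$ in the Koopman case, and $\mathcal B=\operatorname{div}(\,\cdot\,\nabla U)$ in the Perron–Frobenius case. Then $\|\mathcal B\mathcal S_t\|\le Ct^{-1/2}$, so the Duhamel series
$$\sum_{n\ge0}\int_{0<t_1<\dots<t_n<\tau}\mathcal S_{\tau-t_n}\mathcal B\,\mathcal S_{t_n-t_{n-1}}\cdots\mathcal B\,\mathcal S_{t_1}\,dt$$
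converges in operator norm on $\mathbb H$. The same estimates hold on $C_0$ and on $L^1$, respectively, where the series represents $\mathcal K_\tau$ and $\mathcal P_\tau$. ∎

These potentials approximate any continuous function uniformly on compact sets. The assumption $p>1$ in Theorem 3.1 thus cannot be relaxed to $p=1$.

## 5 Conclusion

For confining Langevin dynamics and the Gaussian kernel, densities and observables both remain in the RKHS after one lag time only for Ornstein–Uhlenbeck processes. The obstruction comes from the smoothness of the kernel and disappears at exponential spectral decay. Koopman invariance alone is strictly weaker and is compatible with strong metastability.

Three questions remain open. We have not classified all potentials for which only the Koopman operator leaves the Gaussian RKHS invariant. We do not know whether Perron–Frobenius invariance of that space alone forces a quadratic potential; by Theorem 3.1(a), a counterexample would need an entire invariant density with complex zeros. Finally, the proof of Theorem 3.3 uses reversibility, so non-gradient drifts and underdamped dynamics are not covered.
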